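# An Integer Power Law Linking Dwell Time and Domain of Attraction for Almost All Constrained Single-Input Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the domain of attraction of a constrained switched system must shrink with the dwell time $\tau$. The modes are continuous-time, linear and controllable. The constraint sets are compact neighborhoods of the origin, and the switching signal is observed but not known in advance. For Lebesgue-almost every single-input system with $n$ states, the largest ball about the origin that a causal controller can keep feasible has radius of exact order $\tau^q$ as $\tau\to0$. The exponent $q$ is an integer, defined by an auxiliary problem that involves neither the dwell time nor the constraints. Every exponent in $\{0,2,3,\dots,n\}$ occurs on an open set of systems, whereas the exponent $1$ almost never occurs. A variable-horizon model predictive controller attains the order $\tau^q$, and the largest tolerable additive disturbance has the same order. For almost every multi-input system, the radius either stays bounded away from zero or is $O(\tau^2)$.

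## 1. Introduction

Switching among stabilizable modes can destroy stability, and the usual remedy is a lower bound on the time between switches (Liberzon, 2003). In continuous time, controllable modes can be stabilized under any positive dwell time by sufficiently fast pole placement (Li et al., 2003; Cheng et al., 2005). Fast poles need large inputs. Under hard constraints, a short dwell time may therefore have to be paid for with a small domain of attraction.

Model predictive control (MPC) has approached this trade-off in several ways, mostly in discrete time. Zhang et al. (2016) lengthen the dwell time until feasibility is guaranteed. Ong et al. (2016) optimize against the admissible switching sequences. Danielson et al. (2019) characterize constraint satisfaction for a given dwell time through switch-robust control invariant sets. Zhao et al. (2026) reset the prediction horizon at each switch, let the state leave a *switching feasible set* during the dwell time, and confine it to that set afterwards. Their scheme keeps the dwell time of an unconstrained design, and they report that its domain is typically smaller than that of Zhang et al. (2016). These works leave open how much of the domain *every* controller must lose as the dwell time decreases.

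Sharp orders are known for a single mode. Steering an $n$-dimensional single-input system to the origin in time $\tau$ requires inputs of order $\tau^{-n}$ (Seidman, 1988; Seidman and Yong, 1996). Quan and Wang (2026) find the optimal overshoot of static feedback. For switched modes that share a dilation, Labbadi et al. (2026) obtain local stability under any positive dwell time. The single-mode result guarantees a domain of radius of order $\tau^n$. It gives no upper bound, because a controller need not reach the origin between switches.

This paper finds the exact order for almost all single-input systems. The contributions are as follows.

i) An integer $q\le n$ is defined through invariant sets of an auxiliary problem in which the state may jump when a mode is entered. For every system with controllable modes, a variable-horizon MPC stabilizes a ball of radius $c\tau^q$ and tolerates disturbances of size $c\tau^q$ (Theorem 1).

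ii) For almost every single-input system, no causal controller improves either order, and $q\ne1$. For almost every multi-input system, the radius either does not tend to zero or is $O(\tau^2)$ (Theorem 2).

iii) Each of the exponents $0,2,3,\dots,n$ occurs on an open set of single-input systems (Theorem 3). The null set in ii) cannot be removed: one example has radius of order $\sqrt\tau$.

*Notation:* $|\cdot|$ is the Euclidean norm and $\mathbb B$ is its closed unit ball. A *C-set* is a nonempty compact convex set that is symmetric about the origin. A *body* is a C-set $S$ with nonempty interior, and $\|\cdot\|_S$ is its gauge. The space of row vectors vanishing on $L$ is $L^\perp$. Positive constants $c,C$ may change from line to line and never depend on $\tau$. We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\tau>0$.

Section 2 formulates the problem, and Section 3 constructs the controller. Section 4 develops the converse, and Section 5 proves the power law. Section 6 gives an exceptional example, and Section 7 concludes.

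## 2. Problem Formulation

Consider
$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u+\omega,\qquad x\in\mathbb X_{\sigma(t)},\quad u\in\mathbb U_{\sigma(t)},\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^p$, $\sigma(t)\in\{1,\dots,M\}$ and $n,M\ge2$. Every pair $(A_m,B_m)$ is controllable. The sets $\mathbb X_m$ and $\mathbb U_m$ are compact neighborhoods of the origin. The disturbance $\omega$ is zero unless stated otherwise. "Almost every system" refers to Lebesgue measure on the entries of $\Sigma=(A_m,B_m)_m$.

**Definition 1.** A right-continuous signal $\sigma$ is *$\tau$-admissible* if its switching instants $0=t_0<t_1<\cdots$ satisfy $t_{s+1}-t_s\ge\tau$. Given $x(0)$, a *causal controller* assigns a measurable input to each pair $(\sigma,\omega)$, so that two inputs agree on $[0,t)$ whenever the two pairs do.

**Definition 2.** The set $\Xi(\tau)$ consists of the initial states from which some causal controller meets the constraints for all $\tau$-admissible signals. Define:

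- $r(\tau)=\sup\{a:a\mathbb B\subseteq\Xi(\tau)\}$;
- $r_a(\tau)$, the same radius when $x(t)\to0$ is also required;
- $\bar\omega(\tau)$, the supremum of the numbers $a$ for which some causal controller meets the constraints from $x(0)=0$, for all $\tau$-admissible signals and all $\|\omega\|_\infty\le a$.

The objective is to find the orders of these three quantities as $\tau\to0$. They are monotone and homogeneous in the constraint sets. Their orders are therefore unchanged if every $\mathbb X_m$ and $\mathbb U_m$ is replaced by a unit ball, and we do so from now on. We also take $\tau\le1$.

An *$m$-trajectory* is a locally Lipschitz solution of $\dot z=A_mz+B_mu$ on $[0,\infty)$, with no constraints imposed. For $j\ge1$, put
$$F_m^j=\operatorname{Im}[B_m,\ A_mB_m,\ \dots,\ A_m^{j-1}B_m].$$
The following estimate is classical (cf. Seidman and Yong, 1996).

**Lemma 1.** *Every $f\in F_m^j$ is the initial state of a smooth $m$-trajectory that vanishes for $t\ge\tau$ and satisfies $|z|,|u|\le C\tau^{-j}|f|$.*

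*Proof.* Feedback preserves $F_m^j$, so we may use the Brunovský form. In a chain with state $(\xi,\dots,\xi^{(\nu-1)})$, membership in $F_m^j$ means that $\xi^{(i)}(0)=0$ for $i<\nu-j$. Take
$$\xi(t)=\chi(t/\tau)\sum_{i<\nu}\xi^{(i)}(0)\,t^i/i!,$$
where $\chi$ is smooth, equals $1$ near $0$ and vanishes on $[1,\infty)$. Its derivatives up to order $\nu$ are $O(\tau^{-j}|f|)$. ∎

Taking $j=n$ and $\tau=1$ gives a trajectory from any state $f$ that vanishes for $t\ge1$ and satisfies $|z|,|\dot z|,|u|\le C|f|$. We call it the *null trajectory* of $f$.

**Lemma 2.** *The closure $S$ of $\Xi(\tau)$ is a body. For every $x\in S$ and every $m$, there is an $m$-trajectory with*
$$z(0)=x,\qquad |z|,|u|\le1,\qquad z(t)\in S\quad(t\ge\tau).\tag{2}$$

*Proof.* Superposition of controllers gives convexity and symmetry, and Lemma 1 gives $c\tau^n\mathbb B\subseteq\Xi(\tau)\subseteq\mathbb B$. For $x\in\Xi(\tau)$, let $z$ be the closed-loop trajectory under $\sigma\equiv m$. At any time $t\ge\tau$, this signal can be continued by any admissible signal. Hence $z(t)\in\Xi(\tau)$. Weak-$*$ compactness of the inputs extends (2) to the closure. ∎

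## 3. Persistent Feasibility and Stability

### 3.1 Switching Feasible Set

By Lemma 1, a state of size $\tau^j$ can be displaced along $F_m^j$ by a comparable amount within one dwell time. The required excursion is protected from further switches only immediately after a switch. This motivates an auxiliary problem with one jump along $F_m^j$ on entry to mode $m$.

**Definition 3.** Let $j\ge1$. An *$(m,j)$-response to $x$* is a locally bounded measurable function $z$ for which there is $z_0\in x+F_m^j$ with
$$z(t)-z_0-\int_0^tA_mz(s)\,ds\in\operatorname{Im}B_m\quad\text{for a.e. }t\ge0.\tag{3}$$
A C-set $S$ is *$(j,\gamma)$-invariant* if, for every $m$, every $x\in S$ has an $(m,j)$-response with $z(t)\in e^{\gamma t}S$ a.e.

A C-set $S$ is *$(0,\gamma)$-invariant* if there is $C$ such that, for every $m$, every $x\in S$ is the initial state of an $m$-trajectory with $z(t)\in e^{\gamma t}S$ and $|u(t)|\le Ce^{\gamma t}$. Finally,
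$$\gamma_j=\inf\{\gamma:\text{some body is }(j,\gamma)\text{-invariant}\},\qquad q=\min\{j\ge0:\gamma_j<0\}.\tag{4}$$

We have $\infty>\gamma_0\ge\gamma_1\ge\dots\ge\gamma_n=-\infty$, so $q\le n$. The number $\gamma_0$ is the best rate of a common contractive set (Blanchini and Miani, 2015). It is a continuous-time counterpart of the stabilizing rate of Hu et al. (2017). Relation (3) admits high-gain limits, in the spirit of Willems (1981).

**Lemma 3.** *Let $j\ge1$.*

*(i) Suppose that $x_i\to x$, that C-sets $S_i$ converge to $S$ in the Hausdorff metric, and that $x_i$ has an $(m,j)$-response in $e^{\gamma t}S_i$. Then $x$ has one in $e^{\gamma t}S$. The same holds along a convergent sequence of systems whose subspaces $F_m^1$ and $F_m^j$ have the same dimensions as in the limit.*

*(ii) The set of points having an $(m,j)$-response in $e^{\gamma t}S$ is closed, convex, symmetric and invariant under translation by $F_m^j$.*

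*(iii) If $z$ is an $(m,j)$-response to $x$, then $z_h(t)=h^{-1}\int_t^{t+h}z$ is an $m$-trajectory. Moreover, $z_h(0)\in x+F_m^j+e_h$ with $|e_h|\le h|A_m|\operatorname{ess\,sup}_{[0,h]}|z|$.*

*Proof.* The point $z_0$ matters only modulo $\operatorname{Im}B_m\subseteq F_m^j$. It may therefore be taken to be the mean of $z(t)-\int_0^tA_mz$ over $[0,1]$. For (i), extract a weakly convergent subsequence in $L^2_{\rm loc}$. Relation (3) and the convex constraints pass to the limit. Item (ii) follows from linearity and (i).

For (iii), subtract (3) at $t$ from (3) at $t+h$ to get $\dot z_h-A_mz_h\in\operatorname{Im}B_m$. Averaging (3) over $[0,h]$ gives the claim on $z_h(0)$. ∎

**Proposition 1.** *Suppose $\gamma_j<0$. There are a body $S$ and constants $\delta,T,C_0>0$, all independent of $\tau$, with the following property. For every $x$ and $m$, some $m$-trajectory from $x$ satisfies*
$$|z|,|u|\le C_0\tau^{-j}\|x\|_S,\qquad \|z(t)\|_S\le e^{-\delta t}\|x\|_S\ \ (t\ge\tau),\qquad z(t)=0\ \ (t\ge T).\tag{5}$$

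*Proof.* Choose a $(j,-3\delta)$-invariant body $S$, and let $\|x\|_S=1$.

Suppose $j\ge1$. Take a response to $x$ in $e^{-3\delta t}S$ and average it with $h=a\tau$, where $a\in(0,1)$ is fixed below. The trajectory $z_h$ lies in $e^{-3\delta t}S$ and has an input of size $O(1/h)$. It starts at $x+f+e$, where $f\in F_m^j$, $|e|\le Ch$ and $|f|\le C$.

Subtract from $z_h$ the trajectory of Lemma 1 for $f$ and the null trajectory of $e$. The result $z$ starts at $x$ and obeys the first bound in (5). For $t\ge\tau$,
$$\|z(t)\|_S\le e^{-3\delta t}+Ca\tau\,\mathbf 1_{\{t\le1\}}\le e^{-2\delta t}$$
when $a$ is small, because $e^{-2\delta t}-e^{-3\delta t}\ge\delta e^{-3\delta}t$ on $[0,1]$. For $j=0$, Definition 3 supplies such a trajectory directly.

Finally, continue from time $T-1$ along the null trajectory of $z(T-1)$. Choosing $T\ge2$ with $Ce^{-2\delta(T-1)}\le e^{-\delta T}$ gives (5). ∎

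The switching feasible set is $\Theta=C_0^{-1}\tau^jS$. Its shape does not depend on the dwell time.

### 3.2 Variable-Horizon MPC

The controller follows the horizon reset and delayed set constraint of Zhao et al. (2026). It also uses the tube feedback of Mayne et al. (2005), with gains $K_m$ that make $A_m+B_mK_m$ Hurwitz.

At the switching instant $t_s$, put $m=\sigma(t_s)$ and $\alpha_s=\|x(t_s)\|_\Theta$, and reset the nominal state to $\bar x(t_s)=x(t_s)$. At $t=t_s$, and at finitely many later instants $t<\min\{t_{s+1},t_s+T\}$, solve
$$\begin{aligned}
\min_{\hat u}\ &\int_t^{t_s+T}\ell_m(\hat x,\hat u)\\
\text{s.t. }\ &\dot{\hat x}=A_m\hat x+B_m\hat u,\quad \hat x(t)=\bar x(t),\quad |\hat x|,|\hat u|\le\alpha_s,\\
&\hat x(t')\in\alpha_se^{-\delta(t'-t_s)}\Theta\quad\text{for }t'\ge\max\{t,t_s+\tau\},\\
&\hat x(t_s+T)=0.
\end{aligned}\tag{6}$$
Here $\ell_m$ is a positive definite quadratic form. The nominal pair $(\bar x,\bar u)$ follows the latest minimizer and is zero after $t_s+T$. The applied input is $u=\bar u+K_m(x-\bar x)$. Problem (6) is convex and predicts with the active mode only.

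**Theorem 1.** *Suppose $\gamma_j<0$. There is $C_1$, independent of $\tau$, such that the following holds with $\beta=C_1\tau^{-j}\|\omega\|_\infty$. For every $\tau$-admissible signal, problem (6) is persistently feasible and*
$$|x(t)|,|u(t)|\le e^{\delta(T-t)}\alpha_0+2\beta.\tag{7}$$
*The constraints hold whenever $\alpha_0,\beta\le1/2$. In particular, $r(\tau)\ge r_a(\tau)\ge c\tau^q$ and $\bar\omega(\tau)\ge c\tau^q$.*

*Proof.* Proposition 1 gives feasibility at $t_s$. At later updates, the tail of the previous minimizer is feasible.

The error $e=x-\bar x$ satisfies $\dot e=(A_m+B_mK_m)e+\omega$ and $e(t_s)=0$. Thus $|e(t)|\le C\|\omega\|_\infty\min\{t-t_s,1\}$. For large $C_1$, each of $|e|$, $|K_me|$ and $\|e\|_\Theta$ is at most $\beta(1-e^{-\delta(t-t_s)})$. Since $\Delta=t_{s+1}-t_s\ge\tau$,
$$\alpha_{s+1}\le e^{-\delta\Delta}\alpha_s+(1-e^{-\delta\Delta})\beta.$$
By induction, $\alpha_s\le e^{-\delta t_s}\alpha_0+(1-e^{-\delta t_s})\beta$.

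The nominal pair is bounded by $\alpha_s$ and vanishes after $t_s+T$. This gives (7). It also gives $|x|,|u|\le\max\{\alpha_0,\beta\}+\beta$, which proves the remaining claims. ∎

## 4. Limits on the Domain of Attraction

This section derives invariant bodies from large feasible sets. The first step holds for every system but incurs a small loss at each switch. There can be $1/\tau$ switches per unit time, so the loss cannot simply be absorbed into the rate $\gamma$. Removing it is the main part of the proof.

### 4.1 Eliminating the Dwell Time

For $j\ge1$, consider the following property.

**$(\mathrm L_j)$** For every $\varepsilon>0$ there is a body $S$ such that, for every $x\in S$ and every $m$, some $m$-trajectory starts in $x+F_m^j$ and remains in $(1+\varepsilon)S$.

**Lemma 4.** *If $\limsup_{\tau\to0}r(\tau)/\tau^{j+1}=\infty$, then $(\mathrm L_j)$ holds.*

*Proof.* Fix $\varepsilon>0$. For $K\ge1$, put $s_i=(1+iK)\tau$, $0\le i<n$. We first find weights, depending on $m$, such that
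$$\sum_ia_ie^{A_ms_i}=I,\qquad\sum_i|a_i|\le1+\varepsilon/2.\tag{8}$$

By the Cayley–Hamilton theorem, $e^{A_ms}=\sum_{k<n}\varphi_k(s)A_m^k$ with $\varphi_k(s)=s^k/k!+O(s^n)$. It suffices to solve $\sum_ia_i\varphi_k(s_i)=\varphi_k(0)$ for $k<n$. Divide the $k$th equation by $\tau^k/k!$. As $\tau\to0$, the equations converge to a nonsingular Vandermonde system with solution
$$a_i=\prod_{l\ne i}\frac{1+lK}{(l-i)K}.$$
This solution tends to $(1,0,\dots,0)$ as $K\to\infty$. Hence (8) is solvable for a fixed large $K$ and all small $\tau$.

Let $S$ be the closure of $\Xi(\tau)$, let $x\in S$, and let $z$ satisfy (2). Then
$$\tilde z(t)=\sum_ia_i\,z(t+s_i)$$
is an $m$-trajectory that lies in $(1+\varepsilon/2)S$ for all $t\ge0$. By (8), $\tilde z(0)-x$ is the weighted sum of the forced responses at the times $s_i$. Expanding the exponential in those responses gives $\tilde z(0)\in x+F_m^j+e$ with $|e|\le C_K\tau^{j+1}$.

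Subtract the null trajectory of $e$. Its gauge is at most $C|e|/r(\tau)$, which is below $\varepsilon/2$ for a suitable small $\tau$. ∎

### 4.2 Invariant Subspaces of Generic Systems

Fix $j$. For a subspace $L$, let $V_m(L)$ be the set of initial states of $m$-trajectories that remain in $L$. This is the largest controlled invariant subspace of $L$ (Wonham, 1985). Put $G=L^\perp$ and $G_m=(L+F_m^j)^\perp$. We shall meet subspaces that satisfy
$$L\subseteq V_m(L)+F_m^j\ \ \text{for all }m,\qquad G=\sum_mG_m.\tag{9}$$

**Lemma 5.** *Almost every single-input system has the following property. If $1\le j<n$ and a subspace $L\ne\{0\},\mathbb R^n$ satisfies (9), then one of the following holds.*

*(a) The sum $\sum_mG_m$ is direct.*

*(b) $G$ is spanned by one row vector $g$. Moreover, $g$ and the vectors $gA_m$, $m\in\mathcal I$, are linearly independent, where $\mathcal I=\{m:G_m=G\}$.*

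*Proof.* All sets below are semialgebraic, so dimensions can be counted along fibers (Bochnak et al., 1998). Fix $d=\dim L$, $\kappa=n-d$ and $\kappa_m=\dim G_m$. There are finitely many choices. The Grassmannian of subspaces $L$ has dimension $\kappa d$.

First fix one controllable pair and use Brunovský coordinates. A controlled invariant subspace $V$ of dimension $v<n$ is invariant under some closed-loop companion matrix. It therefore consists of the states $(\xi,\dots,\xi^{(n-1)})$ of the solutions of a monic constant-coefficient equation of order $v$. Such subspaces form a $v$-parameter family, and each projects bijectively onto the first $v$ coordinates. Consequently, $V\cap F_m^j=\{0\}$ unless $V+F_m^j=\mathbb R^n$.

Suppose that $L\subseteq V+F_m^j$ with $V=V_m(L)$, and that $\kappa_m\ge1$. Then $L+F_m^j=V\oplus F_m^j$, so $v=n-\kappa_m-j$. The space $L/V$ has dimension $f=d-v$ and codimension $\kappa-\kappa_m$ in $(V\oplus F_m^j)/V$. The possible $L$ thus form a set of dimension at most
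$$v+f(\kappa-\kappa_m)=d+f(\kappa-\kappa_m-1).$$
We have $f\le d$, and $f=j\ge1$ when $\kappa_m=\kappa$. The codimension of this set in the Grassmannian is therefore at least
$$\kappa_md\quad\text{if }\kappa_m<\kappa,\qquad(\kappa-1)d+1\quad\text{if }\kappa_m=\kappa.\tag{10}$$
The bound is trivial for $\kappa_m=0$.

The condition is preserved by changes of coordinates, which act transitively on the Grassmannian. Hence, for fixed $L$, the pairs satisfying it also have codimension at least (10). These codimensions add over the modes. If the sum exceeds $\kappa d$, the systems admitting such an $L$ form a null set. For almost every system we therefore have, with $s=|\mathcal I|$,
$$d\Big(\sum_m\kappa_m-s\Big)+s\le\kappa d.$$
If $s\le1$, this gives $\sum_m\kappa_m\le\kappa$, and (9) yields (a). If $s\ge2$, it gives $s(\kappa-1)\le\sum_m\kappa_m-s\le\kappa-1$, so $\kappa=1$.

In the latter case, fix $g$. The conditions $gB_m=0$, $m\in\mathcal I$, have codimension $s$. If $s<n$, linear dependence of the $gA_m$ modulo $g$ adds codimension $n-s$. The total is at least $n$, whereas the line spanned by $g$ has only $n-1$ parameters. Thus (b) holds outside a null set. ∎

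### 4.3 Removing the Loss

**Proposition 2.** *Let $1\le j<n$ and assume $(\mathrm L_j)$. Suppose either that the system is single-input and has the property in Lemma 5, or that the sum $\sum_m(F_m^j)^\perp$ is direct. Then $\gamma_j\le0$.*

*Proof.* Write $F_m=F_m^j$. Call a subspace *tame* if, for every $\gamma>0$, it is spanned by a $(j,\gamma)$-invariant C-set. By Lemma 3(ii), the convex hull of two invariant C-sets is invariant. Hence there is a largest tame subspace $L$.

Suppose that $L\ne\mathbb R^n$. Fix an arbitrary $\gamma>0$ and a $(j,\gamma)$-invariant C-set $E$ spanning $L$. We shall construct a $(j,2\gamma)$-invariant body. This makes $\mathbb R^n$ tame, which is a contradiction.

**Step 1: $L$ is nonzero and satisfies (9).** Scale the bodies in $(\mathrm L_j)$ to have circumradius one, and let $\varepsilon\to0$. A subsequence converges to a nonzero C-set, which is $(j,0)$-invariant by Lemma 3(i). Thus $L\ne\{0\}$.

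Every $x\in E$ has an $(m,j)$-response $z$ in $L$. Then $z_h(0)\in V_m(L)$, and its distance to $x+F_m$ tends to zero with $h$. Hence $x\in V_m(L)+F_m$.

If $x\in\bigcap_m(L+F_m)$, then $\eta x\in E+F_m$ for all $m$ and some $\eta>0$. So $\operatorname{conv}(E\cup\{\pm\eta x\})$ is invariant. This works for every $\gamma>0$, and maximality gives $x\in L$. Taking annihilators yields $G=\sum_mG_m$.

Under either hypothesis, we are now in case (a) or (b) of Lemma 5.

**Step 2: a strict contraction in case (a).** Let $\pi_m$ be the projection onto $Y_m=\mathbb R^n/(L+F_m)$, equipped with the quotient norm. Directness means that $x\mapsto(\pi_mx)_m$ is onto $\prod_mY_m$. For a tuple $N=(N_m)$ of seminorms on these spaces and $\theta\ge0$, define
$$(\mathcal T_\theta N)_m(y)=\inf_z\ \sup_{t\ge0}\ \max_{m'\ne m}\ e^{-\theta t}N_{m'}(\pi_{m'}z(t)).$$
The infimum runs over bounded $m$-trajectories with $\pi_mz(0)=y$.

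The result is again a tuple of seminorms. The map $\mathcal T_\theta$ is monotone and positively homogeneous. Each value $(\mathcal T_\theta N)_m(y)$ is upper semicontinuous in $N$, being an infimum of continuous functions of $N$.

We first show that for each $N$ there is $\eta\in(0,1)$ with
$$\mathcal T_\gamma N\le(1-\eta)\,\mathcal T_0N.\tag{11}$$
Let $P=(\mathcal T_0N)_m$. Since $(\mathcal T_\gamma N)_m\le P$, both seminorms vanish on $\ker P$. It suffices to consider $y\perp\ker P$ with $P(y)=1$, and these points form a bounded set.

Choose $x$ with $\pi_mx=y$, with $\pi_{m'}x=0$ for $m'\ne m$, and with $|x|\le C$. Its null trajectory $w$ satisfies $N_{m'}(\pi_{m'}w(t))\le Ct$ for $m'\ne m$. Let $z$ have cost at most $1+\varepsilon$ in the definition of $P(y)$. In the definition of $\mathcal T_\gamma$, the trajectory $(1-\eta)z+\eta w$ then has cost at most
$$\sup_{t\ge0}e^{-\gamma t}\big[(1-\eta)(1+\varepsilon)+C\eta t\big]\le(1-\eta)(1+\varepsilon),$$
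provided that $C\eta\le\gamma(1-\eta)$. Letting $\varepsilon\to0$ proves (11).

Next, no nonzero $N$ satisfies $N\le\mathcal T_\gamma N$. Suppose one does. Take $\eta$ from (11), and take a body $S$ from $(\mathrm L_j)$ with $(1-\eta)(1+\varepsilon)<1$. The tuple $H$ of gauges of the sets $\pi_mS$ satisfies $\mathcal T_0H\le(1+\varepsilon)H$. Let $a>0$ be least with $N\le aH$. Then
$$N\le(1-\eta)\mathcal T_0N\le(1-\eta)(1+\varepsilon)aH,$$
contrary to the choice of $a$.

Now consider the increasing sequence $N^0=0$, $N^{k+1}=\mathcal T_\gamma N^k+|\cdot|$. Suppose it is unbounded. Divide $N^k$ by its maximum over the unit balls and pass to a limit $N\ne0$. Since $N^k\le\mathcal T_\gamma N^k+|\cdot|$, upper semicontinuity gives $N\le\mathcal T_\gamma N$, which is impossible.

The sequence therefore converges, uniformly on the unit balls, to a tuple $N$ of norms. From $N\le(1+o(1))N^k$ we obtain $\mathcal T_\gamma N+|\cdot|\le N$. Hence
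$$\mathcal T_\gamma N\le\lambda N\quad\text{for some }\lambda\in(0,1).\tag{12}$$

**Step 3: the body in case (a).** Take $\mu\in(\lambda,1)$. For each $m$, choose finitely many $y^i\in Y_m$ with $N_m(y^i)<\mu/\lambda$ whose convex hull contains the unit ball of $N_m$. By (12), there are bounded $m$-trajectories $z^i$ with
$$\pi_mz^i(0)=y^i,\qquad N_{m'}(\pi_{m'}z^i(t))\le\mu e^{\gamma t}\quad(m'\ne m).$$
Let $D_m$ be the closed convex hull of the points $\pm e^{-\gamma t}z^i(t)$, $t\ge0$. By time shifts and Lemma 3(ii), every point of $D_m$ has an $(m,j)$-response in $e^{\gamma t}D_m$.

The set $\mu D_m+F_m+L$ contains $\{x:N_m(\pi_mx)\le\mu\}$. It therefore contains each $D_{m'}$ with $m'\ne m$, and also a ball $\eta\mathbb B$. These sets are bounded, so for large $R$ and every $m$,
$$\eta\mathbb B\cup\bigcup_{m'\ne m}D_{m'}\subseteq\mu D_m+(1-\mu)RE+F_m.$$
By Lemma 3(ii), the body $\operatorname{conv}\big(\eta\mathbb B\cup RE\cup\bigcup_mD_m\big)$ is $(j,\gamma)$-invariant.

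**Step 4: the body in case (b).** Choose $v$ with $gv=1$ and $gA_mv=-1$ for all $m\in\mathcal I$.

Fix $m\in\mathcal I$ and put $V=V_m(L)$. Since $gF_m=0$, the output $gx$ has relative degree $\rho\ge j+1$, and $\dim V=n-\rho$. By (9), $\rho=j+1$ and $L=V\oplus F_m$. The $m$-trajectories in $L$ have the form $e^{Zt}x$ with $x\in V$, where $Z$ is the matrix of the zero dynamics.

Let $x\in V\cap E$, and let $z$ be a response to $x$ in $e^{\gamma t}E$. Then $z_h(t)=e^{Zt}z_h(0)$. Since $V\cap F_m=\{0\}$, Lemma 3(iii) gives $z_h(0)\to x$. Thus $e^{Zt}x\in e^{\gamma t}E$, and so $|e^{Zt}|\le Ce^{\gamma t}$.

Choose a smooth, compactly supported $y:[0,\infty)\to[-1,1]$ with $y^{(i)}(0)=gA_m^iv$ for $0\le i\le j$. This is possible because $y(0)=1$ and $y'(0)=-1$. Since the relative degree is $j+1$, there is a smooth $m$-trajectory $w$ from $v$ with $gw=y$. It eventually lies in $L$, so $|w(t)|\le Ce^{\gamma t}$. The function $w-yv$ takes values in $L$ and vanishes at $0$. Hence
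$$w(t)\in[-1,1]v+Cte^{\gamma t}E.$$

Let $S_0=[-1,1]v+RE$ with $R\ge C/\gamma$. By superposition, for $m\in\mathcal I$ every point of $S_0$ has an $(m,j)$-response in
$$[-1,1]v+(R+Ct)e^{\gamma t}E\subseteq e^{2\gamma t}S_0.$$
For $m\notin\mathcal I$ we have $L+F_m=\mathbb R^n$, so $S_0\subseteq R'E+F_m$ for large $R'$. Therefore $\operatorname{conv}(S_0\cup R'E)$ is a $(j,2\gamma)$-invariant body. ∎

**Remark 1.** The normalized limits in Steps 1 and 2 are standard devices from the theory of extremal norms (Barabanov, 1988) and from nonlinear Perron–Frobenius theory (Lemmens and Nussbaum, 2012). Picchiotti et al. (2026) split off a largest fixed-time stabilizable subspace in discrete time. Proposition 2 assumes no irreducibility: Lemma 5 identifies the reducible configurations that can occur generically, and both are treated.

### 4.4 First-Order Jumps Almost Never Help

**Proposition 3.** *For any $p$, almost every system has the following properties: (i) $\gamma_j\ne0$ for all $j$; (ii) $\gamma_0=\gamma_1$; (iii) $(\mathrm L_1)$ implies $\gamma_0\le0$.*

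*Proof.* Work on the open set of full measure on which all $F_m^j$ have maximal dimension. Fix $\gamma$ and an integer $k$. Consider the systems having a $(j,\gamma)$-invariant body between $\mathbb B/k$ and $\mathbb B$, with input constant at most $k$ if $j=0$. They form a relatively closed set, by Lemma 3(i) for $j\ge1$ and by weak compactness of the inputs for $j=0$. Hence each $\gamma_j$ is a Borel function of $\Sigma$.

Replacing every $A_m$ by $A_m+\theta I$ preserves $F_m^j$ and multiplies trajectories and responses by $e^{\theta t}$. It therefore adds $\theta$ to $\gamma_j$. Fubini's theorem gives (i).

For small $\eta>0$, put
$$R_m=(I-\eta A_m)^{-1},\qquad\Phi_\eta\Sigma=(R_mA_m,R_mB_m)_m.$$
Suppose that, for every $m$, every point $x$ of a body $S$ has an $(m,1)$-response $z$ in $(1+\varepsilon)e^{\gamma t}S$, where $\eta\gamma<1$. Define
$$x'=\frac1\eta\int_0^\infty e^{-t/\eta}z(t)\,dt,\qquad\gamma'=\frac{\gamma+\varepsilon/\eta}{1-\eta\gamma}.$$
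Then $x'\in(1+\eta\gamma')S$. Integrating (3) against the same weight gives $x'-x-\eta A_mx'=\eta B_mu$, where $|u|\le U$ for a bound $U$ independent of $x\in S$. Equivalently,
$$x'=x+\eta(R_mA_mx+R_mB_mu).$$
The vector $(R_mA_m-\gamma'I)x+R_mB_mu$ is thus a positive multiple of $x'/(1+\eta\gamma')-x$. It belongs to the tangent cone of $S$ at $x$.

The viability theorem (Aubin, 1991) applies to an upper semicontinuous differential inclusion with compact convex values that meet the tangent cone at every point of a compact set. It states that every point of that set starts a solution remaining in it for all time. Apply it to $\dot x\in(R_mA_m-\gamma'I)x+R_mB_m(U\mathbb B)$, and multiply the solutions by $e^{\gamma't}$. This gives $\gamma_0(\Phi_\eta\Sigma)\le\gamma'$.

Taking $\varepsilon=0$ shows that
$$\limsup_{\eta\to0}\gamma_0(\Phi_\eta\Sigma)\le\gamma_1(\Sigma).\tag{13}$$
Taking $\gamma=0$ and letting $\varepsilon\to0$ with $\eta$ fixed shows that
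$$(\mathrm L_1)\ \Longrightarrow\ \gamma_0(\Phi_\eta\Sigma)\le0\quad\text{for all small }\eta.\tag{14}$$

The maps $\Phi_\eta$ converge to the identity in $C^1$ on bounded sets. For bounded measurable $f$, approximation by continuous functions therefore gives $f\circ\Phi_\eta\to f$ in $L^1_{\rm loc}$. Apply this to $f=\arctan\gamma_0$. Along one sequence $\eta_k\to0$, we obtain $\gamma_0(\Phi_{\eta_k}\Sigma)\to\gamma_0(\Sigma)$ almost everywhere. Now (13) gives (ii), and (14) gives (iii). ∎

## 5. The Power Law

**Theorem 2.** *Let $q$ be defined by (4).*

*(i) For almost every single-input system, $q\in\{0,2,3,\dots,n\}$ and*
$$r(\tau)\asymp r_a(\tau)\asymp\bar\omega(\tau)\asymp\tau^q.\tag{15}$$
*The MPC (6) with $j=q$ attains these orders.*

*(ii) For any $p$ and almost every system, either the three quantities are $\asymp1$, or all three are $O(\tau^2)$.*

*(iii) For any $p$, (15) holds whenever $q\ge2$, $\gamma_{q-1}>0$ and the sum $\sum_m(F_m^{q-1})^\perp$ is direct.*

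*Proof.* Theorem 1 gives the lower bounds, and $r_a\le r\le1$.

We next show that $\bar\omega\le Cr$. A sufficiently large constant disturbance violates the constraints, so $\bar\omega\le C$. Let $a<\min\{\bar\omega(\tau),1\}$ and $|x_0|\le ca$. Put $\psi(t)=\max\{1-t,0\}$. The disturbance $\omega=\psi A_\sigma x_0-\dot\psi x_0$ depends causally on $\sigma$, and it is bounded by $a$ when $c$ is small. Let $\tilde x$ be the resulting feasible trajectory from $0$. Then $\tilde x+\psi x_0$ solves the undisturbed system from $x_0$ with the same input, and it has norm at most $2$. Hence $x_0/2\in\Xi(\tau)$, which proves $\bar\omega\le Cr$.

It remains to bound $r$ when $q\ge1$. In (i), Proposition 3 gives $q\ge2$ and $\gamma_{q-1}>0$ almost everywhere. In (iii), these facts are assumed. If $r(\tau)/\tau^q$ were unbounded, Lemma 4 would give $(\mathrm L_{q-1})$. Proposition 2 would then give $\gamma_{q-1}\le0$, a contradiction.

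In (ii), Proposition 3 shows that almost every system with $q\ge1$ has $\gamma_0>0$ and fails $(\mathrm L_1)$. Lemma 4 then gives $r=O(\tau^2)$. ∎

**Remark 2.** Zhao et al. (2026) separate the dwell-time condition from the constraints. In the continuous-time setting of Theorem 2(i), the two remain linked through the size of the domain. If $q\ge2$, operating on a small ball of radius $a$ requires a dwell time of order $a^{1/q}$, whatever the controller. The theorem also shows that their mechanism, a free transient followed by confinement, achieves the optimal order with a suitable set. Its tube version does the same for disturbances. By monotonicity, (15) also covers mode-dependent dwell times that are fixed multiples of $\tau$.

The next result shows that the list of exponents cannot be shortened. In particular, the order $\tau^n$ obtained by steering to the origin within one dwell time is optimal on one open set of systems and far from optimal on others.

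**Theorem 3.** *For all $n,M\ge2$ and each $k\in\{0,2,3,\dots,n\}$, there is a nonempty open set of single-input systems with $r(\tau)\asymp\tau^k$.*

*Proof.* For $k=0$, take controllable modes with $A_m+A_m^\top\prec0$. Let $k\ge2$ and $P(s)=(2-s)^{k-1}$.

**A base system.** Let $(\hat A_1,\hat B_1)$ be the chain of $k$ integrators, with state $\xi\in\mathbb R^k$. Put $\hat g_1=e_1^\top$ and $\hat g_2=\hat g_1P(\hat A_1)$. These rows are independent, so some linear involution $J$ exchanges them. Set $(\hat A_2,\hat B_2)=(J\hat A_1J,J\hat B_1)$.

In mode $m\in\{1,2\}$, append the states
$$\dot\zeta_l=-l\zeta_l+\hat g_m\xi,\qquad1\le l\le n-k.$$
Both modes are controllable, because the transfer function from $u$ to $\hat g_m\xi$ is $s^{-k}$. Let all further modes be copies of mode 1. Write $\Lambda=-\operatorname{diag}(1,\dots,n-k)$.

With $g_m=(\hat g_m,0)$ and $P_m=P$, we have for $m=1,2$
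$$g_mA_m^iB_m=\delta_{i,k-1}\quad(0\le i<k),\qquad g_{3-m}=g_mP_m(A_m).\tag{16}$$
These are $2k+2n$ equations for two rows $g_m$ and two polynomials $P_m$ of degree below $k$.

Their linearization is nonsingular. Indeed, let $(\Delta g_m,\Delta P_m)$ lie in its kernel. The $\zeta$-components $h_m$ of $\Delta g_m$ satisfy $h_{3-m}=h_mP(\Lambda)$. They vanish because $P(-l)>1$. The first equations in (16) then give $\Delta g_m=0$, and the last give $\Delta P_m=0$. By the implicit function theorem, (16) has a nearby solution for every nearby system.

**Upper bound.** For nearby systems, $P_m$ has degree $k-1$ and all its roots lie in the open right half-plane. The anticausal impulse response of $1/P_m$ has $L^1$ norm close to $2^{1-k}$, hence at most $2/3$.

Let $a$ be the supremum of $|g_1x|$ and $|g_2x|$ over $\Xi(\tau)$. For $m\in\{1,2\}$ and $z$ as in (2), put $y=g_mz$. By (16), $|y^{(k)}|\le C$, and $|P_m(d/dt)y|\le a$ on $[\tau,\infty)$. Since $y$ is bounded, it is the anticausal solution of this equation. Thus $|y(\tau)|\le2a/3$ and $|y^{(i)}(\tau)|\le Ca$ for $i<k$. Taylor's formula at $\tau$ gives
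$$|y(0)|\le(2/3+C\tau)a+C\tau^k.$$
Taking the supremum yields $a=O(\tau^k)$, so $r=O(\tau^k)$.

**Lower bound.** By Theorem 1, it suffices to show $\gamma_k<0$. This is clear for $k=n$. Otherwise, let $V=\{\xi=0\}$. In the base system, $V$ is complementary to every $F_m^k$. Hence there is $\eta>0$ with $\eta\mathbb B\subseteq(V\cap\mathbb B)+F_m^k$ for all nearby systems. Put $S=\operatorname{conv}\big((V\cap\mathbb B)\cup\eta\mathbb B\big)$.

Choose feedbacks of $\xi$ that place the poles of the base pairs $(\hat A_m,\hat B_m)$ at $-1$. Apply them to a system at distance $\varepsilon$ from the base system. By variation of constants, the trajectory from $v\in V\cap\mathbb B$ differs from $e^{\Lambda t}v$ by at most $C\varepsilon te^{-t/2}$. Its gauge is at most
$$e^{-t}+C\varepsilon\eta^{-1}te^{-t/2}\le e^{-t/4}$$
for small $\varepsilon$. By Lemma 3(ii), $S$ is $(k,-1/4)$-invariant. ∎

## 6. An Exceptional Example

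Consider the two controllable modes
$$\dot x_1=x_2,\qquad\dot x_2=\sigma x_3,\qquad\dot x_3=u,\qquad\sigma\in\{1,-1\}.$$
We show that $r(\tau)\asymp\sqrt\tau$. Thus "almost every" cannot be replaced by "every" in Theorem 2(i).

• *Upper bound.* Start at $(0,a,0)$ with $a>\tau$, and change the mode every $\tau$ time units. The function $\phi(t)=\int_0^t\sigma$ satisfies $|\phi|\le\tau$, and $\frac d{dt}(x_2-\phi x_3)=-\phi u$. Hence $x_2(t)\ge a-\tau-\tau t$. The state $x_1$ then reaches at least $(a-\tau)^2/(2\tau)$, so $r(\tau)\le\tau+\sqrt{2\tau}$.

• *Lower bound.* Let the row $K$ stabilize the double integrator, and let $\mathcal E$ be a contractive ellipse of the closed loop. A jump along $F_m^1$ sets $x_3=\sigma K(x_1,x_2)^\top$, and the input can maintain this relation. So $\mathcal E\times[-b,b]$ is invariant with a negative rate for large $b$, and $\gamma_1<0$.

Apply Theorem 1 with $j=1$ and dwell time $\tau'$, and denote the state by $\xi$. It gives $|u|,|\dot\xi|\le C|\xi(0)|/\tau'$. Outside the windows $[t_s,t_s+\tau']$, it gives $|\xi|\le C|\xi(0)|$. Therefore $|\xi|\le C|\xi(0)|$ at all times. These bounds persist, with larger constants, if the first switch comes early and the controller is restarted there.

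With $\lambda=\tau^{-1/2}$, the substitution
$$x(t)=\operatorname{diag}(\lambda^3,\lambda^2,\lambda)\,\xi(t/\lambda)$$
preserves the equations and the input bound. It turns the dwell time $\tau'=\tau^{3/2}$ into $\tau$. Thus the states with $|x_1|\le c$, $|x_2|\le c\sqrt\tau$ and $x_3=0$ can be kept feasible from any starting time. Every state in a sufficiently small multiple of $\sqrt\tau\,\mathbb B$ reaches this set when $x_3$ is driven to zero with $|u|=1$. Hence $r(\tau)\ge c\sqrt\tau$.

## 7. Conclusion

For almost every constrained single-input switched linear system in continuous time, the largest stabilizable ball and the largest tolerable disturbance scale as the same integer power of a short dwell time. The exponent is the least order of jump that makes the auxiliary problem contractive. A variable-horizon MPC with one fixed set shape attains it.

For multi-input systems, the lower bound and the generic gap between the exponents $0$ and $2$ are proved. The full integer law is proved only under the extra conditions of Theorem 2(iii), and its validity almost everywhere remains open. The leading constants and the shape of $\Xi(\tau)$ are not determined here.
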